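# Reflected Kalman Smoother-Based Variable Splitting for $L_1$-Regularized State Estimation Without a Backward Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KS-ADMM method of Gao, Tronarp, and Särkkä solves $L_1$-regularized state estimation problems by running a Kalman smoother in every iteration of the alternating direction method of multipliers (ADMM). No iteration can finish until the backward pass has returned from the end of the record. We show that this wait is unnecessary. If the backward pass transmits twice the smoothed mean minus the predicted mean, then the messages of both passes may be reordered and delayed without bound. The iterates still converge to the exact estimate, for every linear model and with unchanged ADMM parameters. In particular, the smoother can be cut into blocks or reduced to a forward pass. With suitable relaxation, blocks of length $L$ multiply the iteration bound of KS-ADMM by $O(\lceil \ell/L\rceil)$, where $\ell$ is the memory of the smoother, and this order is sharp. This gives a single-pass estimator whose storage does not grow with the record. We also show that the three classical forms of the smoother become unstable under delay, and that the reflection is the only member of a natural family of restart rules that always converges.

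## I. Introduction

Sparsity can be imposed on a state estimate by adding an $L_1$-penalty to the smoothing cost. Gao, Tronarp, and Särkkä [1] observed that the primal step of ADMM for this problem is a linear smoothing problem with pseudo-measurements. Their KS-ADMM method solves it by the Rauch–Tung–Striebel (RTS) smoother [2], and they apply it to records of up to $10^8$ samples. The approach has been extended to group penalties [3] and plug-and-play priors [4].

In these methods, each iteration runs to the end of the record and back before the next one starts. Hence the whole record must be available and stored. Associative scans [5], [6] parallelize the passes, but still combine the whole record in each iteration. Running ADMM inside a filter step [7] gives a causal estimate, which differs from the smoothed one. This raises the question studied here: *can KS-ADMM proceed without waiting for its backward pass, and keep both its limit and its speed?*

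The general theory does not settle this. Truncating the backward pass at a fixed lag changes the fixed points, whereas inexact ADMM requires summable errors [8]. Preconditioned splitting permits a fixed inner effort, but requires a self-adjoint preconditioner [9], which a one-directional sweep is not. The asynchronous method of [10] uses a step size that shrinks with the delay. Overlapping Schwarz methods rely on curvature and controllability conditions and on sufficient overlap [11]. Splitting ADMM in time [12] changes the splitting itself, and we know of no bound that relates its speed to that of KS-ADMM.

The answer depends on which quantity the backward pass carries. We use wave variables, which are an established device. They make delays passive in teleoperation [13] and in continuous-time distributed optimization [14]. They also underlie wave digital filters [15], Lions' Robin iteration [16], and the optimization architectures of [17]. Closest to this paper, Zhang, Kleijn, and Heusdens [18] recovered the Kalman filter, for quadratic costs, from a primal-dual splitting with Riccati weights. Our Lemma 1 is a form of the orthogonality behind the square-root smoother [19].

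The contributions are as follows:

1. We give a reflected form of KS-ADMM, called RKS-ADMM, which uses the same gains and converges under unbounded delays and reordering (Theorem 1).
2. We bound its speed by that of KS-ADMM on the same problem. The loss depends on the model only through the memory of the smoother (Theorem 2), and its order is sharp (Theorem 4).
3. We obtain a single-pass estimator with an error bound that is uniform in time (Corollary 1).
4. We show that the RTS, Bryson–Frazier, and two-filter forms all fail under delay, and that the reflection coefficient is forced (Theorem 3).

The remainder of this section reviews KS-ADMM. Section II presents the method, Section III its rate, and Section IV the negative results.

We write $\|x\|_W^2=x^\top Wx$. A symbol without a time index stacks all time steps, and $(k)$ is the iteration number. For a sequence, $\|e\|_{\ell_2}^2=\sum_{k\ge0}\|e^{(k)}\|^2$.

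### A. Problem Formulation

Given $\lambda>0$ and $\Omega=\operatorname{blkdiag}(\Omega_1,\dots,\Omega_T)$, we seek

$$x^\star=\arg\min_x\ f(x)+\lambda\|\Omega x\|_1,\tag{1}$$

where

$$f(x)=\tfrac12\|x_1-m_1^-\|^2_{(P_1^-)^{-1}}+\tfrac12\sum_{t=1}^T\|y_t-H_tx_t\|^2_{R_t^{-1}}+\tfrac12\sum_{t=2}^T\|x_t-A_tx_{t-1}\|^2_{Q_t^{-1}}.$$

The covariances $P_1^-$, $Q_t$, and $R_t$ are positive definite. Hence the Hessian $M$ of $f$ is positive definite and $x^\star$ is unique. The matrices $A_t$, $H_t$, and $\Omega_t$ are arbitrary.

### B. Variable Splitting

Fix $\rho>0$ and $\alpha\in(0,1)$, and let $\operatorname{soft}$ denote soft thresholding at level $\lambda/\rho$. In Douglas–Rachford form [8], relaxed ADMM is

$$w=\operatorname{soft}(s),\qquad z=2w-s,\qquad x=\bar x(z),\qquad s^+=s+2\alpha(\Omega x-w),\tag{2}$$

where $\bar x(z)=\arg\min_x f(x)+\frac\rho2\|z-\Omega x\|_2^2$. The case $\alpha=1/2$ is KS-ADMM, with multiplier $\eta=\rho(w-s)$ and pseudo-measurement $z=w+\eta/\rho$. We denote its map $s\mapsto s^+$ by $\mathcal T$.

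The map $s\mapsto z$ is nonexpansive in each component. With $v=2\Omega x-z$, the last step of (2) reads $s^+=(1-\alpha)s+\alpha v$.

The fixed points are $s^\star=\Omega x^\star-\eta^\star/\rho$, where $\Omega^\top\eta^\star=\nabla f(x^\star)$ and $-\eta^\star$ is a subgradient of $\lambda\|\cdot\|_1$ at $\Omega x^\star$. They form a nonempty compact set $S^\star$. At a fixed point $v^\star=s^\star$, and $\Omega^\top z^\star$ is the same for all fixed points.

### C. The Kalman Smoother

Put $F_t=(P_t^-)^{-1}$. The covariances and gains

$$P_t=(F_t+H_t^\top R_t^{-1}H_t+\rho\Omega_t^\top\Omega_t)^{-1},\quad P^-_{t+1}=A_{t+1}P_tA_{t+1}^\top+Q_{t+1},\quad G_t=P_tA_{t+1}^\top F_{t+1}\tag{3}$$

are computed once, forward in time. The smoother obtains $\bar x(z)$ from

$$\begin{aligned}m_t&=P_t(F_tm_t^-+H_t^\top R_t^{-1}y_t+\rho\Omega_t^\top z_t),& m^-_{t+1}&=A_{t+1}m_t,\\ x_t&=m_t+G_t(x_{t+1}-m^-_{t+1}),& x_T&=m_T.\end{aligned}\tag{4}$$

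Let $\hat G_t=F_t^{1/2}G_tF_{t+1}^{-1/2}$. Since $F_t\preceq P_t^{-1}$,

$$\hat G_t^\top\hat G_t\preceq I-F_{t+1}^{1/2}Q_{t+1}F_{t+1}^{1/2}\preceq I.$$

The *memory* $\ell\le T$ is the least positive integer such that every product $\hat G_t\cdots\hat G_{t+\ell-1}$ has norm at most $1/2$.

Suppose that the model is time-invariant and detectable from $(y_t,z_t)$, the latter being the assumption of [1, Theorem 1]. Then $P_t^-$ is bounded [20], so the last display bounds $\ell$ independently of $T$.

## II. Linear State Estimation by RKS-ADMM

### A. The Reflected Smoother

We regard each time step as a stage that exchanges messages with its neighbors. Stage $t$ receives $a_t$ from the left and $b_{t+1}$ from the right. It sends $a'_{t+1}$ to the right and $b'_t$ to the left, where

$$m_t=P_t(F_ta_t+H_t^\top R_t^{-1}y_t+\rho\Omega_t^\top z_t),\qquad a'_{t+1}=A_{t+1}m_t,\tag{5}$$

$$x_t=m_t+\tfrac12G_t(b_{t+1}-a'_{t+1}),\qquad b'_t=2x_t-a_t.\tag{6}$$

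At the ends, $a_1=m_1^-$, $x_T=m_T$, and $b_1'$ is discarded. If every received message equals the one just sent, then $b_{t+1}-a'_{t+1}=2(x_{t+1}-m^-_{t+1})$, and we recover (4).

### B. The RKS-ADMM Solver

Give each of the $2(T-1)$ directed links a buffer that holds a fixed finite number of messages, possibly zero. In each iteration, the new message is added to the buffer, and then **any one** message is removed and delivered. The choice is unrestricted, so a message may wait arbitrarily long.

**Algorithm 1 (RKS-ADMM).** Start from any $s^{(0)}$ and any buffer contents $c^{(0)}$, and repeat:

1. Compute $w=\operatorname{soft}(s)$ and $z=2w-s$.
2. Evaluate (5) and (6) at every stage, passing the messages through the buffers.
3. Set $s\leftarrow s+2\alpha(\Omega x-w)$.

Without buffers, this is (2). A *backward cut* at $t$ delays $b_t$ by exactly one iteration. A *two-sided cut* delays both $a_t$ and $b_t$ by one iteration.

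With backward cuts only, the Kalman filter is unchanged. To the left of a cut at $t$, the RTS recursion is restarted with $x_t$ replaced by

$$\hat x_t^{(k)}=x_t^{(k-1)}+\tfrac12\big(m_t^{-,(k)}-m_t^{-,(k-1)}\big).\tag{7}$$

If there is a backward cut at every step, an iteration is a single forward pass. With two-sided cuts, the blocks between the cuts can be processed simultaneously.

### C. Convergence of RKS-ADMM

From now on, the unsubscripted norm of $s$, $w$, $z$, or $v$ is $\sqrt\rho$ times the Euclidean norm. The norm of a message with index $t$ is $\|\cdot\|_{F_t}$. Distances, adjoints, and operator norms refer to these norms. Put $u_t=\frac12F_{t+1}(b_{t+1}-a'_{t+1})$.

**Lemma 1 (Stage identity).** *Let a tilde denote the difference between two evaluations of stage $t$ with the same $y_t$. Then*

$$\|\tilde a'_{t+1}\|^2+\|\tilde b'_t\|^2+\|\tilde v_t\|^2+4\|H_t\tilde x_t\|^2_{R_t^{-1}}+4\|\tilde u_t\|^2_{Q_{t+1}}=\|\tilde a_t\|^2+\|\tilde b_{t+1}\|^2+\|\tilde z_t\|^2.\tag{8}$$

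*For $t=T$, the terms involving the index $T+1$ are absent.*

*Proof.* See Appendix A. ∎

Let $d$ collect the vectors $F_1^{1/2}b_1'$, $2R_t^{-1/2}H_tx_t$, and $2Q_{t+1}^{1/2}u_t$, with the Euclidean norm. Compare two passes that make the same buffer choices, and sum (8) over $t$. On each link, the sent term minus the received term is the change in the squared norm of the buffer. Hence

$$\|\tilde c^+\|^2+\|\tilde v\|^2+\|\tilde d\|^2=\|\tilde c\|^2+\|\tilde z\|^2.\tag{9}$$

As the reference we take the exact smoother at some $s^\star\in S^\star$, with each buffer filled by copies of the exact message of its link. These contents $c^\star$ do not depend on $s^\star$, because (5) involves only $\Omega^\top z^\star$. Define

$$E^{(k)}(s^\star)=\|s^{(k)}-s^\star\|^2+\alpha\|c^{(k)}-c^\star\|^2.$$

**Lemma 2 (Nonincreasing energy).** *With the right-hand side evaluated at iteration $k$,*

$$E^{(k)}(s^\star)-E^{(k+1)}(s^\star)=\alpha\Big[\big(\|\tilde s\|^2-\|\tilde z\|^2\big)+\|\tilde d\|^2+(1-\alpha)\|v-s\|^2\Big],\tag{10}$$

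*and all three terms are nonnegative.*

*Proof.* We have $\|\tilde s^+\|^2=(1-\alpha)\|\tilde s\|^2+\alpha\|\tilde v\|^2-\alpha(1-\alpha)\|v-s\|^2$. Add $\alpha$ times (9). The first term in (10) is nonnegative because $s\mapsto z$ is nonexpansive. ∎

**Theorem 1 (Convergence of RKS-ADMM).** *For every model, every $\rho>0$ and $\alpha\in(0,1)$, every initialization, and every sequence of buffer choices, $x^{(k)}\to x^\star$ and $s^{(k)}$ converges to a point of $S^\star$.*

*Proof.* By Lemma 2, $s^{(k)}$ is bounded, $\tilde d\to0$, and $v-s\to0$. In particular, $\tilde b'_1\to0$ and $\tilde u_t\to0$ for every $t<T$.

On each link, the sequences of sent and received messages are rearrangements of each other, apart from finitely many terms. The exceptions are the initial contents and the messages that stay in the buffer forever. Thus one sequence converges to the exact message if and only if the other does.

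We show by induction on $t$ that $\tilde a_t\to0$ and $\tilde b'_t\to0$. This holds for $t=1$. If it holds for some $t<T$, then in turn

$$\tilde x_t=\tfrac12(\tilde a_t+\tilde b'_t),\quad \tilde m_t=\tilde x_t-P_tA_{t+1}^\top\tilde u_t,\quad \tilde a'_{t+1}=A_{t+1}\tilde m_t,\quad \tilde b_{t+1}=\tilde a'_{t+1}+2P^-_{t+1}\tilde u_t$$

tend to zero. The rearrangement property then gives $\tilde a_{t+1}\to0$ and $\tilde b'_{t+1}\to0$. Consequently $\tilde x_t\to0$ and $\tilde m_t\to0$ for all $t\le T$.

By (5), $\Omega^\top\tilde z\to0$, so $\bar x(z^{(k)})\to x^\star$. Since $v-s=2(\Omega x-w)$, we also have $w^{(k)}\to\Omega x^\star$. Thus $\mathcal Ts^{(k)}-s^{(k)}=\Omega\bar x(z^{(k)})-w^{(k)}\to0$, and every cluster point of $s^{(k)}$ lies in $S^\star$.

If $s'$ and $s''$ are cluster points, then $E^{(k)}(s')-E^{(k)}(s'')$ converges by Lemma 2. It has both $\pm\|s'-s''\|^2$ as subsequential limits, so $s'=s''$. ∎

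The same proof covers any closed convex penalty $\sum_tg_t(\Omega_tx_t)$ for which a fixed point exists, with $\operatorname{soft}$ replaced by the proximal map.

## III. Convergence Rate of RKS-ADMM

In this section the only delays are fixed cuts, any two of which are at least $L$ steps apart. Set $N=\lceil\ell/L\rceil$ for backward cuts and $N=4\lceil\ell/L\rceil$ for two-sided cuts.

### A. Comparison with KS-ADMM

Let $E^{(k)}=\min_{s^\star\in S^\star}E^{(k)}(s^\star)$, which is nonincreasing by Lemma 2. The progress that one *full* KS-ADMM iteration would make from $s$ is

$$\Delta(s)=\min_{s^\star\in S^\star}\big(\|s-s^\star\|^2-\|\mathcal Ts-s^\star\|^2\big)\ \ge\ \|\mathcal Ts-s\|^2.\tag{11}$$

The inequality is (10) without buffers and with $\alpha=1/2$. KS-ADMM itself satisfies $\sum_k\Delta(s^{(k)})\le\operatorname{dist}(s^{(0)},S^\star)^2$. Under the following assumption, it halves its squared distance to $S^\star$ every $\lceil1/\kappa\rceil$ iterations.

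**Assumption 1.** There is $\kappa\in(0,1]$ such that $\Delta(s)\ge\kappa\operatorname{dist}(s,S^\star)^2$ whenever $\operatorname{dist}(s,S^\star)^2\le E^{(0)}$.

When $s^\star$ is unique, this says precisely that $\|\mathcal Ts-s^\star\|^2\le(1-\kappa)\|s-s^\star\|^2$.

Some such $\kappa$ always exists. The map $I-\mathcal T$ is piecewise affine, so Robinson's theorem [21] bounds $\operatorname{dist}(s,S^\star)$ by a multiple of $\|s-\mathcal Ts\|$ when the latter is small. Compactness covers the remaining $s$.

The next lemma measures how far the cut smoother lags behind the exact one. A bar denotes a quantity of the exact smoother at the same $z$.

**Lemma 3 (Lag of the buffers).** *Let $\tau=2N$ and $Z^2=\sum_k\|z^{(k+1)}-z^{(k)}\|^2$. Let $\bar c(z)$ collect the exact messages at the cuts, and put $e^{(k)}=c^{(k)}-\bar c(z^{(k)})$. Then $\bar c$ is $\sqrt{2\tau}$-Lipschitz, and*

$$\|e\|_{\ell_2}\le\sqrt\tau\,\|e^{(0)}\|+\tau\sqrt{2\tau}\,Z,\qquad \|(v-\bar v,\,d-\bar d)\|_{\ell_2}\le\|e^{(0)}\|+2\tau Z.\tag{12}$$

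*Proof.* See Appendix B. ∎

**Theorem 2 (Rate of RKS-ADMM).** *Let $0<\alpha\le1/2$ and $B=1+2\alpha N$. Then*

$$\sum_{k\ge0}\Delta(s^{(k)})\le\frac{8B^2}{\alpha}E^{(0)}.\tag{13}$$

*Under Assumption 1,*

$$E^{(k)}\le2^{-\lfloor k/K\rfloor}E^{(0)},\qquad K=\Big\lceil\frac{98B^3}{\alpha\kappa}\Big\rceil.\tag{14}$$

*Proof.* Take $s^\star$ nearest to $s^{(0)}$. Put $X=(E^{(0)}/\alpha)^{1/2}$ and $\sigma=(\|\tilde s\|^2-\|\tilde z\|^2)^{1/2}$, and note that $B=1+\alpha\tau$. Summing (10) gives

$$\big\|\big(\sigma,\ d-d^\star,\ (v-s)/\sqrt2\big)\big\|_{\ell_2}\le X.$$

Since $\|z^+-z\|\le\|s^+-s\|=\alpha\|v-s\|$, it follows that $Z\le\sqrt2\,\alpha X$. By the Lipschitz bound and the Cauchy–Schwarz inequality,

$$\|e^{(0)}\|\le\|\tilde c^{(0)}\|+\sqrt{2\tau}\,\|\tilde s^{(0)}\|\le\sqrt{1+2\alpha\tau}\,X\le BX.$$

Now apply (10) to one full KS-ADMM step from $s=s^{(k)}$. This step has the same $z$ and $\sigma$, so

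$$2\Delta(s)\le\sigma^2+\|\bar d-d^\star\|^2+\tfrac12\|\bar v-s\|^2.$$

The triangle inequality and (12) yield

$$\Big(2\sum_k\Delta(s^{(k)})\Big)^{1/2}\le X+BX+2\sqrt2\,\alpha\tau X\le4BX,$$

which is (13).

Next, the Lipschitz bound gives

$$\sqrt{E^{(k)}}\le\sqrt{2B}\,\operatorname{dist}(s^{(k)},S^\star)+\sqrt\alpha\,\|e^{(k)}\|.$$

By (13) and Assumption 1, the first term has $\ell_2$-norm at most $4B^{3/2}X/\sqrt\kappa$. By (12), the second has $\ell_2$-norm at most

$$\sqrt{\alpha\tau}\,BX+2(\alpha\tau)^{3/2}X\le3B^{3/2}X.$$

Hence $\sum_kE^{(k)}\le49B^3E^{(0)}/(\alpha\kappa)$. Since $E^{(k)}$ is nonincreasing, $E^{(K)}\le E^{(0)}/2$. Repeating the argument from iterations $K,2K,\dots$ proves (14). ∎

The choice $\alpha=1/(2N)$ gives $K=O(N/\kappa)$, and the unmodified step $\alpha=1/2$ gives $K=O(N^3/\kappa)$. In particular, if the blocks are at least as long as the memory, the unmodified method loses only an absolute constant factor against the bound for KS-ADMM. This holds however ill-conditioned the model is. We have not optimized the constants.

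### B. Single-Pass Implementation and Computational Complexity

Let the cuts be equally spaced. Iteration $i$ on block $j$ uses nothing from the right except the output of iteration $i-1$ on block $j+1$. When block $j$ arrives, we can therefore run iteration $0$ on it, then iteration $1$ on block $j-1$, and so on up to iteration $k$ on block $j-k$.

This produces exactly $x^{(k)}$ in one pass over the data. The latency is below $(k+1)L$ samples, $O((k+1)L)$ stages are stored, and each sample costs $k+1$ stage updates. For $L=1$, this is the order of cost of a linear fixed-lag smoother with lag $k$.

For long streams, a bound at each time step is more useful than (14). Let $E_j^{(k)}$ be the part of $E^{(k)}$ due to the variables $s_t$ of block $j$ and the buffered messages addressed to that block.

**Corollary 1 (Uniform error bound).** *Use two-sided cuts and $\alpha\le1/2$. Suppose that $s^\star$ is unique and the inequality of Assumption 1 holds for all $s$. Then*

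$$\max_t\|x_t^{(k)}-x_t^\star\|^2_{F_t}\le\frac{2k+1}{\alpha}\,2^{-\lfloor k/K\rfloor}\max_jE_j^{(0)}.$$

*Proof.* The state of block $j$ at iteration $k$ depends only on the initial states of blocks $j-k,\dots,j+k$. Replace all other initial states by their fixed-point values. Then (14) gives

$$E_j^{(k)}\le(2k+1)2^{-\lfloor k/K\rfloor}\max_iE_i^{(0)}.$$

Since $a'_{t+1}$ does not depend on $b_{t+1}$, we may use (8) with $\tilde b_{t+1}=0$ to get $\|\tilde a'_{t+1}\|^2\le\|\tilde a_t\|^2+\|\tilde z_t\|^2$. Apply this from the start of the block up to $t$, and sum (8) from $t$ to the end of the block. This bounds both $\|\tilde a_t\|^2$ and $\|\tilde b'_t\|^2$ by $E_j^{(k)}/\alpha$. Finally, $\tilde x_t=(\tilde a_t+\tilde b'_t)/2$. ∎

The hypothesis holds, with $\kappa$ independent of $T$, if the eigenvalues $\phi$ of $\Omega M^{-1}\Omega^\top$ stay in a compact subset of $(0,\infty)$. Indeed, the linear part of $z\mapsto\bar v$ is symmetric with eigenvalues $(\rho\phi-1)/(\rho\phi+1)$, so $\mathcal T$ is a uniform contraction (cf. [22]). This covers observable time-invariant models whose $\Omega_t$ has full row rank, including the linear tracking model of [1].

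## IV. Extension to General Restart Rules

### A. Necessity of the Reflection

Rule (7) belongs to the family

$$\hat x_t^{(k)}=x_t^{(k-1)}+\theta\big(m_t^{-,(k)}-m_t^{-,(k-1)}\big),\tag{15}$$

which stores $x_t-\theta m_t^-$ at each backward cut. The choice $\theta=0$ reuses the old smoothed mean, as the RTS form suggests. The choice $\theta=1$ reuses the old adjoint variable $F_t(x_t-m_t^-)$, as the Bryson–Frazier form suggests. Every $\theta$ gives the correct fixed points.

A further option is the two-filter form, in which the cuts delay the vector of the backward information filter.

**Theorem 3 (Only $\theta=1/2$ always converges).** *Fix $\rho,\lambda>0$, $\alpha\in(0,1)$, and $L\ge1$, and place backward cuts every $L$ steps.*

*(a) For every real $\theta\ne1/2$, there is a scalar model on which the fixed point of rule (15) is exponentially unstable. There is also a scalar model and an initialization for which $x_1^{(k)}=x_1^\star+\varepsilon\cos k\varphi$, with $\varepsilon\neq0$ and $\varphi\in(0,\pi]$.*

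*(b) There is a scalar model on which the fixed point of the two-filter form is exponentially unstable.*

*Proof.* See Appendix C. ∎

The theorem concerns a fixed $\alpha$. It does not exclude stabilizing the other rules by a small, model-dependent step.

### B. Sharpness of the Rate

**Theorem 4 (Sharpness in $N$).** *For each $n$ there are scalar models with $\kappa=3/4$ and $N\le n+1$ on which the following holds. Any $K$ such that $E^{(k)}\le2^{-\lfloor k/K\rfloor}E^{(0)}$ for all initializations satisfies $K\ge n$, whatever $\alpha$ is. For fixed $\alpha$, the models can be chosen so that $K\ge c_\alpha n^3$ for large $n$, with $c_\alpha>0$.*

*Proof.* See Appendix D. ∎

Thus the factor $N$ for the relaxed step and the factor $N^3$ for the unmodified step are both attained.

## V. Conclusion

KS-ADMM does not need to wait for its backward pass. When that pass carries $2x_t-m_t^-$, the method converges to the exact regularized estimate under arbitrary delays. Cutting the smoother costs a factor governed by the ratio of its memory to the block length, and no other constant restart coefficient converges on all models.

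The results are theoretical and concern linear models. In the iterated extended smoother, the weights $F_t$ change with the linearization, so Lemma 2 does not apply directly. That case remains open, as does the treatment of lost or duplicated messages.

## Appendix A: Proof of Lemma 1

Differences satisfy (5) and (6) with $y_t=0$, so we omit the tildes. Let $t<T$ and put $\hat x=(b_{t+1}+a'_{t+1})/2$. Then $u_t=F_{t+1}(\hat x-a'_{t+1})$ and $x_t=m_t+P_tA_{t+1}^\top u_t$.

Multiplying the last relation by $P_t^{-1}$ gives

$$F_t(x_t-a_t)+H_t^\top R_t^{-1}H_tx_t+\rho\Omega_t^\top(\Omega_tx_t-z_t)=A_{t+1}^\top u_t.$$

By (3),

$$\hat x-A_{t+1}x_t=(P^-_{t+1}-A_{t+1}P_tA_{t+1}^\top)u_t=Q_{t+1}u_t.$$

Take the inner product of the first equation with $x_t$ and use the second:

$$x_t^\top F_t(x_t-a_t)+\|H_tx_t\|^2_{R_t^{-1}}+\rho(\Omega_tx_t)^\top(\Omega_tx_t-z_t)+\|u_t\|^2_{Q_{t+1}}=\hat x^\top F_{t+1}(\hat x-a'_{t+1}).$$

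Multiply by four and apply $4p^\top W(p-r)=\|2p-r\|_W^2-\|r\|_W^2$ to the three inner products. This gives (8). For $t=T$, the same calculation applies with $u_T=0$. ∎

## Appendix B: Proof of Lemma 3

With fixed cuts, a pass is an affine map of $(z,c)$. Write its linear part as

$$\tilde c^+=\Gamma\tilde c+U\tilde z,\qquad(\tilde v,\tilde d)=C\tilde c+D\tilde z.$$

By (9), this is an isometry. Hence $\|\Gamma\|\le1$, $C^*C=I-\Gamma^*\Gamma$, and $UU^*\preceq I-\Gamma\Gamma^*$.

We first show that $\|\Gamma^N\|\le1/2$. Put $\nu=\lceil\ell/L\rceil$. With backward cuts and $\tilde z=0$, the forward differences vanish and $\tilde b'_t=G_t\tilde b_{t+1}$. Thus $\Gamma$ shifts each stored message to the preceding cut. In normalized coordinates, it multiplies the message by at least $L$ consecutive matrices $\hat G_t$. It follows that $\|\Gamma^\nu\|\le1/2$.

With two-sided cuts, the forward messages evolve autonomously through the matrices $\hat G_t^\top$. The forward part of $\Gamma^{2\nu}c$ therefore has norm at most $\|c\|/4$, and its backward part has norm at most $\|c\|$. Apply $\Gamma^{2\nu}$ to these two parts separately. The first does not grow, and the second shrinks by a factor of at least four. Hence $\|\Gamma^{4\nu}\|\le1/2$.

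In both cases $\sum_{j\ge0}\|\Gamma^j\|\le2N=\tau$. The exact messages $\bar c(z)$ are reproduced by a pass, so the linear part of $\bar c$ is $WU$ with $W=(I-\Gamma)^{-1}$. The Lipschitz bound follows from

$$WUU^*W^*\preceq W(I-\Gamma\Gamma^*)W^*=W+W^*-I\preceq2\tau I.$$

Put $h^{(k)}=\bar c(z^{(k+1)})-\bar c(z^{(k)})$. Then $\|h\|_{\ell_2}\le\sqrt{2\tau}\,Z$, and

$$e^{(k+1)}=\Gamma e^{(k)}-h^{(k)},\qquad(v-\bar v,\,d-\bar d)=Ce.$$

Write $e^{(k)}=\Gamma^ke^{(0)}+r^{(k)}$ with $r^{(0)}=0$. The first summand has $\ell_2$-norm at most $\sqrt\tau\|e^{(0)}\|$. By telescoping, its image under $C$ has $\ell_2$-norm at most $\|e^{(0)}\|$.

For the second summand, Young's inequality gives $\|r\|_{\ell_2}\le\tau\|h\|_{\ell_2}$. Also,

$$\|Cr\|^2_{\ell_2}=\sum_k\big(\|r^{(k+1)}\|^2-\|r^{(k+1)}+h^{(k)}\|^2\big)\le2\|r\|_{\ell_2}\|h\|_{\ell_2}\le4\tau^2Z^2.$$

Adding the bounds for the two summands gives (12). ∎

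## Appendix C: Proof of Theorem 3

*A root criterion.* Let $p$ be a monic polynomial with $|p(1)|<|\beta|$. We claim that $p_n(\xi)=\xi^np(\xi)+\beta$ has a root outside the closed unit disk for all large $n$.

For real $\xi>1$ and $|\zeta|\le1$,

$$|\xi-\zeta|^2-|1-\xi\zeta|^2=(\xi^2-1)(1-|\zeta|^2)\ge0.$$

If all roots of $p_n$ lie in the disk, then $|p_n(\xi)|\ge\xi^{n+\deg p}|p_n(1/\xi)|$. If this holds for infinitely many $n$, dividing by $\xi^n$ and taking the limit gives $|p(\xi)|\ge|\beta|$. Letting $\xi\downarrow1$ is a contradiction.

*The models.* Take scalar states, $A_t=1$, $Q_t=q$, and $T=nL+1$, with cuts at $L+1,\dots,nL+1$. Let $H_t=0$ for $t<T$. In each case below, $s^\star$ avoids the kinks of $\operatorname{soft}$, so the iteration is affine near its fixed point. We compute its matrix in a limit of the parameters and then use continuity.

*(a)* Penalize only $x_1$, with $\Omega_1=1$. The fixed point is then unique. Put $\gamma=\rho P_1^-/(1+\rho P_1^-)\in(0,1)$.

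For $t\ge2$ we have $\tilde m_t^-=\gamma\tilde z$. In the limit $q\to0$, all $G_t$ equal one, and the stored values move one cut to the left in each iteration without change. Hence

$$\tilde x_1^{(k)}=\tilde x_T^{(k-n)}+\theta\gamma\big(\tilde z^{(k)}-\tilde z^{(k-n)}\big).$$

We distinguish two cases.

- If $\theta<1/2$, take $H_T=0$ and $m_1^-=0$. Then $s^\star=0$, and locally $\tilde w=0$, $\tilde z=-\tilde s$, and $\tilde x_T=\gamma\tilde z$.
- If $\theta>1/2$, take $H_T=1$, $R_T=q$, and $y_T=m_1^->\lambda P_1^-$. Then $x_1^\star>0$, and locally $\tilde w=\tilde z=\tilde s$. In the limit, $\tilde x_T=0$.

In both cases,

$$\tilde s^{(k+1)}=\tilde s^{(k)}-2\alpha\big(\mu_0\tilde s^{(k)}+\mu_1\tilde s^{(k-n)}\big),\tag{16}$$

where $(\mu_0,\mu_1)$ is $(\gamma\theta,\gamma(1-\theta))$ in the first case and $(1-\gamma\theta,\gamma\theta)$ in the second. The iteration matrix has characteristic polynomial

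$$\xi^n(\xi-1+2\alpha\mu_0)+2\alpha\mu_1.$$

Choose $\gamma_1<1$ so that $|\mu_0|<\mu_1$. By the root criterion, we can fix $n$ so that the spectral radius at $\gamma_1$ exceeds one.

For this $n$, the spectral radius is below one at a sufficiently small $\gamma_0>0$. Indeed, $n$ roots tend to zero as $\gamma\to0$. The remaining root is $1-2\alpha\gamma+O(\gamma^2)$ in the first case and tends to $1-2\alpha$ in the second.

Both strict inequalities persist for a small $q>0$. This proves instability at $\gamma_1$.

For this $q$, the spectral radius equals one at some $\gamma\in(\gamma_0,\gamma_1)$. The number $1$ is not an eigenvalue, since the fixed point is unique. Hence there is an eigenvalue $\xi=e^{i\varphi}$ with $\varphi\in(0,\pi]$.

Its eigenvector has $\tilde s\ne0$, since otherwise the stored deviations would vanish after $n$ iterations. By (2), $2\alpha\tilde x_1$ equals $(\xi-1)\tilde s$ in the first case and $(\xi-1+2\alpha)\tilde s$ in the second. Both are nonzero. Scale the eigenvector so that $\tilde x_1=\varepsilon$ is real and small, and start from its real part. The orbit stays in the affine region, and $\tilde x_1^{(k)}=\varepsilon\cos k\varphi$.

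*(b)* Penalize only $x_1$ and $x_T$, with $\Omega_1=1/2$ and $\Omega_T=\sqrt3/2$. Take $m_1^-=0$, $H_T=1$, and $y_T=\lambda R_T(\Omega_T+\Omega_1/2)$. The optimality conditions give

$$x_1^\star=0,\qquad x_T^\star=\frac{\lambda\Omega_1/2}{1/(nLq)+1/R_T}>0,\qquad|s_1^\star|<\frac{\lambda}{2\rho}.$$

Locally, therefore, $\tilde z_1=-\tilde s_1$ and $\tilde z_T=\tilde s_T$.

As $q$, $1/R_T$, and $1/P_1^-$ tend to zero, the delayed two-filter formulas become

$$\tilde x_1^{(k)}=\Omega_1\tilde z_1^{(k)}+\Omega_T\tilde z_T^{(k-n)},\qquad\tilde x_T^{(k)}=\Omega_1\tilde z_1^{(k)}+\Omega_T\tilde z_T^{(k)}.$$

Substitution into (2) gives the characteristic polynomial $\xi^n(\xi-1+\alpha/2)^2+3\alpha^2/4$. The root criterion applies because $\alpha^2/4<3\alpha^2/4$. The unstable root persists for nearby positive parameters. ∎

## Appendix D: Proof of Theorem 4

Use the first model of Appendix C(a), now with $\theta=1/2$ and $P_1^-=1/\rho$. Then $\Omega M^{-1}\Omega^\top=1/\rho$, so $\bar v$ is constant and $\mathcal Ts=s/2$. Thus $\kappa=3/4$ for every $q>0$. Also $N\le\lceil T/L\rceil=n+1$.

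Start with $s=0$ and a nonzero message in the last buffer only. In the limit $q\to0$, this message travels for $n-1$ iterations with unchanged norm. Hence $E^{(n-1)}>E^{(0)}/2$ for small $q$, whatever $\alpha$ is. This gives $K\ge n$.

For the second claim, (16) holds with $\mu_0=\mu_1=1/4$. Put $h=\alpha/2$. Then $\xi=e^{\zeta/n}$ is a characteristic root if

$$\zeta+\log\Big(1+\frac{e^{\zeta/n}-1}{h}\Big)=i\pi.$$

By the implicit function theorem in the parameter $1/n$, there is a solution near $i\pi$ for large $n$. Expanding the logarithm gives

$$\zeta\Big(1+\frac1{hn}\Big)=i\pi+O(n^{-2}).$$

Thus $\operatorname{Re}\zeta=O(n^{-2})$ and $|\xi|\ge1-O(n^{-3})$. This bound persists for sufficiently small $q>0$.

If $E^{(k)}\le2^{-\lfloor k/K\rfloor}E^{(0)}$ for all small initializations, then the spectral radius is at most $2^{-1/(2K)}$. Hence $K\ge c_\alpha n^3$. ∎
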